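# Adjusted Scarf Bounds under Mean–Covariance Ambiguity: The Sharp Exponent for the Fraction of Portfolios on Which They Fail

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scarf's bound on the expected loss function uses only a mean and a variance, and is often considered too conservative. Merzifonluoğlu and Geunes multiply the variance by a factor $\kappa<1$, justify this for certain families of distributions, and ask for bounds that cover all continuous distributions. For one prescribed demand no such factor exists. We show that one does exist for almost every portfolio of demands.

Let an $n$-dimensional demand vector have any fixed distribution with given mean and nonsingular covariance, and measure portfolios by the uniform measure on the sphere in standardized coordinates. For each $\kappa\in(2/\pi,1)$, the adjusted bound holds at all stock levels simultaneously, except on a fraction of portfolios that is at most $\exp(-nI(\kappa)+O(\log n))$. The function $I$ is explicit and cannot be increased. More generally, we identify the smallest closed set of demand laws that, for large $n$, contains all but an exponentially small fraction of portfolios at a given rate. This determines the asymptotically exact worst case for every Lipschitz cost. We apply the bounds to multi-item and selective newsvendor problems with random factor loadings.

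**Keywords:** Distributionally robust optimization; Mean–covariance ambiguity; Scarf's model; Newsvendor problem; Random projections; Brascamp–Lieb inequality.

## 1 Introduction

Many planning models charge for the expected amount $E[(D-Q)^+]$ by which a demand $D$ exceeds a stock level $Q$. A decision maker who knows only the mean and variance of $D$ may assume normality, which gives no guarantee. The distributionally robust (DR) alternative is Scarf's bound [18], which gives a guarantee but is attained by a two-point distribution tailored to the decision.

Merzifonluoğlu and Geunes [14] propose a middle course. They keep the form of Scarf's bound and replace the variance $v$ by $\kappa v$. The normal distribution requires $\kappa=2/\pi$ and the uniform requires $\kappa=3/4$. They find numerically that $3/4$ also covers the gamma, lognormal and Pareto distributions that they test. Their motivation is that Scarf's extremal distributions, being dependent on the decision, should almost never occur. They close by asking for bounds that apply to all continuous distributions.

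The usual ways of improving Scarf's bound assume something more about demand, such as a shape restriction [16] or independent components [13]. We assume only a mean vector and a covariance matrix, and instead make the motivation of [14] quantitative. In portfolio, multi-item [9] and market selection [20] problems, many linear combinations of one demand vector are under consideration. For each combination, some distribution attains Scarf's bound [17]. We ask for how many combinations a *single* distribution can come close to it.

The qualitative answer comes from the theory of random projections. Most projections of a high-dimensional vector are close to a scale mixture of normals (Sudakov [19], Diaconis and Freedman [7]). Bobkov [4] and Meckes [15] give exponential bounds on the exceptional directions by concentration of measure. Sharp large deviation rates are known for particular vectors, such as those uniform on spheres and $\ell_p$ balls [3, 8, 10]. To our knowledge, the best exponent valid for all distributions has not been identified.

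The difference matters at moderate dimensions. At $\kappa=3/4$, with the stock level at the mean, Lévy's concentration inequality gives the exponent $(\sqrt\kappa-\sqrt{2/\pi})^2/2\approx0.0023$. The true exponent is about $0.0635$.

Our main tool is the entropy form [6] of the geometric Brascamp–Lieb inequality [1]. Ball [2] used that inequality to show that $\ell_p^n$ has extremal volume ratio among subspaces of $L_p$, and our extremal example is of the same kind. The value of randomizing a decision against a fixed unknown distribution is studied in other DR models in [11].

The contributions of this paper are:

(I) a characterization, sharp as $n\to\infty$, of the standardized demand laws that can occur on a fraction $e^{-nR}$ of portfolios;

(II) an explicit formula for the smallest factor $\kappa$ that covers these laws, which rises from $2/\pi$ at $R=0$ to $1$ as $R\to\infty$;

(III) bounds, in every dimension and with the optimal exponent, on the fraction of portfolios for which an adjusted bound fails;

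(IV) guarantees for the adjusted ordering rule in two newsvendor models with random factor loadings, one of which lets the adversary choose the distribution after seeing the loadings.

Section 2 sets up the loss functions. Section 3 introduces an entropy ambiguity set and gives (I). Section 4 gives (II) and (III), Section 5 treats the newsvendor problems, and Section 6 concludes. All proofs are in the Appendix.

## 2 DR Loss Functions

### 2.1 Standardized Loss Functions

Let $Y$ have mean $0$ and variance $1$. Its standardized loss and leftover functions are $L_Y(z)=E[(Y-z)^+]$ and $\tilde L_Y(z)=L_Y(z)+z$. Following [14], define

$$g_Y(z)=4L_Y(z)\tilde L_Y(z)=\big(E|Y-z|\big)^2-z^2,\qquad L^\kappa(z)=\tfrac12\Big(\sqrt{\kappa+z^2}-z\Big). \tag{1}$$

The inequality $L_Y(z)\le L^\kappa(z)$ is equivalent to $g_Y(z)\le\kappa$, and likewise for the reverse inequalities. The smallest factor valid at all stock levels is therefore

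$$\kappa(Y)=\sup_z g_Y(z).$$

Scarf's bound states that $\kappa(Y)\le1$.

### 2.2 Portfolios

Let $\mathcal D_n$ be the set of random vectors $X\in\mathbb R^n$ with mean $0$ and identity covariance. A demand vector with mean $\mu$ and nonsingular covariance $\Sigma$ can be written as $D=\mu+\Sigma^{1/2}X$ with $X\in\mathcal D_n$. For a portfolio $y\ne0$, the standardized version of $y^\top D$ is

$$Y_\theta=\langle\theta,X\rangle,\qquad \theta=\Sigma^{1/2}y/|\Sigma^{1/2}y|.$$

We identify portfolios with unit vectors $\theta$ and measure them by the uniform probability measure $\sigma_n$ on the unit sphere. We write $F_\theta$, $L_\theta$ and $g_\theta$ for the law of $Y_\theta$ and the associated functions.

Two observations limit what can be proved. First, for a prescribed $\theta$, the law $F_\theta$ can be any standardized law [17]. Second, let $X^{\circ}$ be uniform on the $2n$ points $\pm\sqrt n\,e_i$. Then $Y_\theta=\pm1$ for all $2^n$ portfolios $\theta\in\{\pm n^{-1/2}\}^n$, so Scarf's bound is attained at $z=0$ for each of them. Random signs therefore cannot take the place of $\sigma_n$.

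Throughout, $\gamma$ is the standard normal law, with density $\phi$ and distribution function $\Phi$, and $\gamma_n$ is its $n$-fold product. KL denotes relative entropy, with natural logarithms. The variable $\chi$ is the length of a $\gamma_n$-distributed vector, and

$$m_n=(E\chi)^2/n.$$

The Gaussian Poincaré inequality gives $\operatorname{Var}\chi\le1$, so $1-1/n\le m_n<1$.

## 3 An Entropy Ambiguity Set

For $R\ge0$, let $\mathcal A(R)$ be the set of laws of products $Y=rV$, where $r\ge0$ and $V$ are random variables, possibly dependent, such that

$$E[Y]=0,\qquad E[Y^2]=1,\qquad E[r^2]=1,\qquad E\big[r^2\,\mathrm{KL}(P_{V|r}\,\|\,\gamma)\big]\le R. \tag{2}$$

Here $P_{V|r}$ is the conditional law of $V$ given $r$, and $0\cdot\infty=0$. We also write $Y\in\mathcal A(R)$ when the law of $Y$ belongs to this set.

The set $\mathcal A(0)$ consists of the standardized scale mixtures of centered normals. For $R>0$, each component may depart from normality, and its relative entropy is weighted by $r^2$.

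Let $W_1$ denote the Wasserstein distance, that is, the largest difference in the expectation of a 1-Lipschitz function.

**Theorem 3.1 (Laws of Portfolios)** *Let $R\ge0$.*

*(a) Let $X\in\mathcal D_n$, and let $\theta$ have a law $\nu$ with $\mathrm{KL}(\nu\|\sigma_n)\le nR$. If $X$, $\theta$ and $\chi$ are independent, then $(\chi/\sqrt n)\langle\theta,X\rangle\in\mathcal A(R)$. In particular, the mixture $\int F_\theta\,d\nu$ is within $W_1$-distance $\sqrt{2/n}$ of $\mathcal A(R)$.*

*(b) For each $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that for all $n$ and all $X\in\mathcal D_n$,*

$$\sigma_n\big\{\theta:\ W_1(F_\theta,\mathcal A(R))>\varepsilon+\sqrt{2/n}\big\}\le C_\varepsilon\,e^{-nR}.$$

*(c) For each $F\in\mathcal A(R)$ there are $X_n\in\mathcal D_n$ such that, for each $\varepsilon>0$ and all large $n$,*

$$\sigma_n\big\{\theta:\ W_1(F_\theta,F)<\varepsilon\big\}\ge e^{-n(R+\varepsilon)}.$$

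Part (b) says that $\mathcal A(R)$ approximately contains the laws of all but an exponentially small fraction of portfolios. Part (c) says that each of its members can occur at the stated rate. Together they determine the worst case for any Lipschitz cost once the worst portfolios are set aside.

**Corollary 3.2** *Let $f$ be 1-Lipschitz and let $R>0$. Define*

$$w_f(R)=\sup_{Y\in\mathcal A(R)}E f(Y),\qquad q_n=\sup_{X\in\mathcal D_n}\inf\big\{w:\ \sigma_n\{\theta: Ef(Y_\theta)>w\}\le e^{-nR}\big\}.$$

*Then $q_n\le w_f(R)+\sqrt{2/n}$ for every $n$, and $q_n\to w_f(R)$.*

## 4 Adjusted DR Loss Functions

### 4.1 Optimal Parameter Selection

Let $\lambda(a)=\phi(a)/\Phi(a)$. For $a\ge0$ and $0\le\kappa<1$, define

$$\Psi(\kappa,a)=-\frac12\log\Big(1-\frac{\kappa a}{a+\lambda(a)}\Big)+\frac{a\lambda(a)}2-\log\big(2\Phi(a)\big),\qquad I(\kappa)=\sup_{a\ge0}\Psi(\kappa,a). \tag{3}$$

Let $Y_a$ be the standardized version of a variable with density $\phi(|x|-a)/(2\Phi(a))$, and put

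$$\kappa_a=\frac{(a+\lambda(a))^2}{1+a^2+a\lambda(a)}.$$

The variable $Y_0$ is normal. As $a\to\infty$, $Y_a$ tends to Scarf's symmetric two-point distribution.

**Theorem 4.1 (Optimal Factor)** *The function $I$ is convex, vanishes on $[0,2/\pi]$, and is a continuous increasing bijection from $[2/\pi,1)$ onto $[0,\infty)$. Let $K$ be the inverse of this bijection. Then, for every $R\ge0$,*

$$\max_{Y\in\mathcal A(R)}\kappa(Y)=K(R).$$

*The maximum is attained at $z=0$ by some $Y_a$. For every $a\ge0$,*

$$I(\kappa_a)=\mathrm{KL}(Y_a\|\gamma)=\tfrac12\log\big(1+a^2+a\lambda(a)\big)+\tfrac12a\lambda(a)-\log\big(2\Phi(a)\big). \tag{4}$$

Table 1 lists rounded values from (4). The first column is the normal factor. The second and fourth are close to the factors $0.663$ and $0.75$ used in [14].

| $a$ | 0 | 0.35 | 0.75 | 1.25 | 2 | 3 |
|---|---|---|---|---|---|---|
| $\kappa_a$ | 0.6366 | 0.6639 | 0.7000 | 0.7505 | 0.8265 | 0.9015 |
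| $I(\kappa_a)$ | 0 | 0.0033 | 0.0187 | 0.0641 | 0.2008 | 0.4668 |

Table 1: Adjustment factors and their exponents.

### 4.2 Adjusted DR Upper Bounds for All Distributions

We can now state the main result.

**Theorem 4.2 (Exceptional Portfolios)** *Let $n\ge1$. Parts (a)–(c) hold for every $X\in\mathcal D_n$.*

*(a) If $\mathrm{KL}(\nu\|\sigma_n)\le nR$, then for every $z$,*

$$\int L_\theta(z)\,d\nu(\theta)\le L^{K(R)/m_n}(z).$$

*(b) For every $z$ and every $\kappa\in(0,1]$,*

$$\sigma_n\{\theta:\ L_\theta(z)\ge L^\kappa(z)\}\le e^{-nI(m_n\kappa)}.$$

*(c) If $2/\pi+2/n<\kappa\le1$, then*

$$\sigma_n\{\theta:\ \kappa(Y_\theta)>\kappa\}\le\varepsilon_n(\kappa):=18n^2\log(400n)\,e^{-nI(\kappa-2/n)}.$$

*(d) For $X=X^\circ$ and every $\kappa\in(2/\pi,1)$,*

$$\lim_{n\to\infty}\frac1n\log\sigma_n\{\theta:\ L_\theta(0)>L^\kappa(0)\}=-I(\kappa).$$

*Consequently, for every $\kappa\in(2/\pi,1)$,*

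$$\lim_{n\to\infty}\frac1n\log\ \sup_{X\in\mathcal D_n}\sigma_n\{\theta:\ \kappa(Y_\theta)>\kappa\}=-I(\kappa).$$

We make the following observations.

- Taking $a=1.25$ in (3) gives $I(0.75)>0.063$ and $I(0.7425)>0.054$. With $n=100$ demands and any fixed $z$, the factor $\kappa=0.75$ therefore fails for fewer than $0.5\%$ of portfolios, whatever the distribution.

- Part (b) is sharp in its exponent at $z=0$. At other stock levels we claim it only as an upper bound. There, Corollary 3.2 with $f(x)=(x-z)^+$ gives the asymptotically exact worst case.

- For $\nu=\sigma_n$, the factor in (a) is $2/(\pi m_n)=n(\int|\theta_1|\,d\sigma_n)^2$. It is optimal in every dimension, since equality holds at $z=0$ whenever $|X|=\sqrt n$. It equals $1$ for $n=1$ and $3/4$ for $n=3$. The same constant appears in rank-constrained Grothendieck inequalities [5].

- Restricting to continuous distributions does not change the exponent. Replace $X^\circ$ by $(1-n^{-2})^{1/2}X^\circ+G/n$, with $G\sim\gamma_n$ independent. This changes each $E|Y_\theta|$ by at most $2/n$, and $I$ is continuous.

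- One may fix the portfolio and randomize the distribution instead. By Fubini's theorem, (b) and (c) also bound the probability of failure at a prescribed $\theta$ under *any* rotation-invariant prior on $\mathcal D_n$. In this sense, distributions that come close to Scarf's bound are exponentially rare.

## 5 DR Newsvendor Problems

Let $c$ be the unit procurement cost, $p>c$ the unit shortage cost, and $\rho=(p-c)/p$ the critical fractile. For a demand with mean $\mu$ and variance $v$, the order $Q=\mu+z\sqrt v$ has expected cost $c\mu+\sqrt v\,(cz+pL_Y(z))$. Replacing $L_Y$ by $L^\kappa$ and minimizing gives the adjusted ordering rule of [14] for unbounded demand:

$$z_\kappa=\frac{\sqrt\kappa}2\Big(\sqrt{\tfrac\rho{1-\rho}}-\sqrt{\tfrac{1-\rho}\rho}\Big),\qquad cz_\kappa+pL^\kappa(z_\kappa)=\sqrt{\kappa c(p-c)}. \tag{5}$$

### 5.1 Multi-Item Model

Suppose that $N$ items share the costs $c$ and $p$, and that their standardized demands are $\langle\theta_j,X\rangle$ for a common factor vector $X\in\mathcal D_n$. Applying Scarf's bound item by item gives the standardized cost $\sqrt{c(p-c)}$. This ignores the fact that one distribution must serve for all items.

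**Corollary 5.1** *Let $\theta_1,\dots,\theta_N$ be drawn independently from a law $\nu$ with $\mathrm{KL}(\nu\|\sigma_n)\le nR$, and let $\kappa=\min\{1,K(R)/m_n\}$. Then*

$$E\left[\sup_{X\in\mathcal D_n}\frac1N\sum_{j=1}^N\big(cz_\kappa+pL_{\theta_j}(z_\kappa)\big)\right]\le\sqrt{\kappa c(p-c)}+10p\sqrt{n/N}.$$

The supremum is inside the expectation, so the adversary chooses the distribution after seeing the loadings and the orders. For a large assortment, the adjusted rule therefore carries a true worst-case guarantee, with a factor determined by the entropy of the loadings.

### 5.2 Selective Model

In the selective newsvendor problem [20], a firm chooses a set $y\in\{0,1\}^m$ of markets and one order quantity for their total demand. Suppose that market demands are $D=\mu+AX$, where $A$ is an $m\times n$ matrix of loadings.

**Corollary 5.2** *Fix the law of $X\in\mathcal D_n$, and let $2/\pi+2/n<\kappa\le1$. Let $A$ be random and independent of $X$, with a law invariant under right multiplication by orthogonal matrices. With probability at least $1-2^m\varepsilon_n(\kappa)$ over $A$, the inequality*

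$$E\big[(y^\top D-Q)^+\,\big|\,A\big]\le\tfrac12\Big(\sqrt{\kappa|A^\top y|^2+(Q-y^\top\mu)^2}-(Q-y^\top\mu)\Big)$$

*holds for all $y\in\{0,1\}^m$ and all $Q$.*

A matrix with independent standard normal entries qualifies. Because the conclusion is simultaneous, it also covers a selection that is optimized after $A$ is observed. For $\kappa=0.75$ and $n\ge12m$, the failure probability tends to zero exponentially as $n\to\infty$. The factors need not be independent or have any moment beyond the second.

## 6 Conclusion

Under mean–covariance information alone, each factor $\kappa\in(2/\pi,1)$ has an exact meaning. It is valid for every distribution outside an exponentially small set of portfolios, and $I(\kappa)$ is the best possible exponent. The set $\mathcal A(R)$ plays the same role for all Lipschitz costs.

These guarantees require portfolios or loadings that are spread out with respect to $\sigma_n$. As Section 2.2 shows, they cannot hold for one prescribed portfolio or for arbitrary discrete families. Two questions remain open. One is the best exponent for other natural portfolio measures, such as the uniform measure on the simplex. The other is the exact worst case in Corollary 5.1 when $N$ is proportional to $n$.

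## References

[1] K. Ball. Volumes of sections of cubes and related problems. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376, 251–260. Springer, 1989.

[2] K. Ball. Volume ratios and a reverse isoperimetric inequality. *Journal of the London Mathematical Society*, 44:351–359, 1991.

[3] G. Ben Arous, A. Dembo, and A. Guionnet. Aging of spherical spin glasses. *Probability Theory and Related Fields*, 120:1–67, 2001.

[4] S.G. Bobkov. On concentration of distributions of random weighted sums. *Annals of Probability*, 31:195–215, 2003.

[5] J. Briët, F.M. de Oliveira Filho, and F. Vallentin. The positive semidefinite Grothendieck problem with rank constraint. In *Proceedings of ICALP*, 2010.

[6] E.A. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geometric and Functional Analysis*, 19:373–405, 2009.

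[7] P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Annals of Statistics*, 12:793–815, 1984.

[8] N. Gantert, S.S. Kim, and K. Ramanan. Large deviations for random projections of $\ell^p$ balls. *Annals of Probability*, 45:4419–4476, 2017.

[9] G.A. Hanasusanto, D. Kuhn, S.W. Wallace, and S. Zymler. Distributionally robust multi-item newsvendor problems with multimodal demand distributions. *Mathematical Programming*, 152:1–32, 2015.

[10] Z. Kabluchko, J. Prochno, and C. Thäle. High-dimensional limit theorems for random vectors in $\ell_p^n$-balls. *Communications in Contemporary Mathematics*, 21, 2019.

[11] E. Delage, D. Kuhn, and W. Wiesemann. "Dice"-sion-making under uncertainty: When can a random decision reduce risk? *Management Science*, 65:3282–3301, 2019.

[12] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[13] Z. Li and A. Prokhorov. Improved semi-parametric bounds for tail probability and expected loss: Theory and applications. arXiv:2404.02400, 2024.

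[14] Y. Merzifonluoğlu and J. Geunes. Adjusted distributionally robust bounds on expected loss functions. Preprint, May 2022.

[15] E. Meckes. Approximation of projections of random vectors. *Journal of Theoretical Probability*, 25:333–352, 2012.

[16] I. Popescu. A semidefinite programming approach to optimal-moment bounds for convex classes of distributions. *Mathematics of Operations Research*, 30:632–657, 2005.

[17] I. Popescu. Robust mean-covariance solutions for stochastic optimization. *Operations Research*, 55:98–112, 2007.

[18] H. Scarf. A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*. Stanford University Press, 1958.

[19] V.N. Sudakov. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Soviet Mathematics Doklady*, 19:1578–1582, 1978.

[20] K. Taaffe, J. Geunes, and H.E. Romeijn. Target market selection and marketing effort under uncertainty: The selective newsvendor. *European Journal of Operational Research*, 189:987–1003, 2008.

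## A Appendix

### A.1 The Entropy Inequality

We use the following published result.

**Lemma A.1 (Geometric Brascamp–Lieb Inequality, [1, 6])** *Let $u_1,\dots,u_k$ be unit vectors and $c_1,\dots,c_k>0$, with $\sum_jc_ju_ju_j^\top$ equal to the identity. For any random vector $G\in\mathbb R^n$ with finite second moment,*

$$\sum_jc_j\,\mathrm{KL}(\langle G,u_j\rangle\|\gamma)\le\mathrm{KL}(G\|\gamma_n).$$

The lemma extends to any measure $\eta$ on the sphere for which $\int uu^\top d\eta$ is the identity. To see this, put $\delta(u)=\mathrm{KL}(\langle G,u\rangle\|\gamma)$ and fix $M>0$. The measure $\eta$ has mass $n$. The mean of the bounded finite-dimensional vector $(uu^\top,\min\{\delta(u),M\})$ under $\eta/n$ is a finite convex combination of values of that vector. Apply Lemma A.1 to this combination and let $M\to\infty$. This gives

$$\int\delta\,d\eta\le\mathrm{KL}(G\|\gamma_n). \tag{A.1}$$

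### A.2 Proof of Theorem 3.1

**Part (a).** Put $G=\chi\theta$. Its density with respect to $\gamma_n$ at $x$ is $(d\nu/d\sigma_n)(x/|x|)$. Hence $\mathrm{KL}(G\|\gamma_n)\le nR$.

Let $r=|X|/\sqrt n$ and $U=X/|X|$, with $U=e_1$ if $X=0$. Let $V=\langle G,U\rangle$. Then

$$Y:=rV=(\chi/\sqrt n)\langle\theta,X\rangle.$$

The first three conditions in (2) follow from independence, $X\in\mathcal D_n$ and $E\chi^2=n$.

For the measure $\eta(du)=E[|X|^2;\,U\in du]$, the integral $\int uu^\top d\eta=E[XX^\top]$ is the identity. So (A.1) gives $E[r^2\delta(U)]\le R$. Since $G$ is independent of $X$, the law $P_{V|r}$ is a mixture of the laws of $\langle G,u\rangle$. Convexity of relative entropy gives $\mathrm{KL}(P_{V|r}\|\gamma)\le E[\delta(U)\mid r]$. This proves the last condition in (2).

Finally, $\langle\theta,X\rangle$ has law $\int F_\theta\,d\nu$, and

$$E|Y-\langle\theta,X\rangle|\le E\big|\chi/\sqrt n-1\big|\le E\big|\chi^2/n-1\big|\le\sqrt{2/n}.$$

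**Part (b).** The laws with second moment at most $1$ form a totally bounded set for $W_1$. Cover them by $C_\varepsilon$ closed balls of radius $\varepsilon/2$. Fix one ball, and let $B$ be the set of $\theta$ for which $F_\theta$ lies in that ball and $W_1(F_\theta,\mathcal A(R))>\varepsilon+\sqrt{2/n}$.

Suppose that $\sigma_n(B)\ge e^{-nR}$. Then $\nu=\sigma_n(\cdot\mid B)$ has $\mathrm{KL}(\nu\|\sigma_n)=\log(1/\sigma_n(B))\le nR$. The mixture $\int F_\theta\,d\nu$ lies in the ball by convexity, and is within $\sqrt{2/n}$ of $\mathcal A(R)$ by (a). Every law in the ball is then within $\varepsilon+\sqrt{2/n}$ of $\mathcal A(R)$, a contradiction. Summing over the balls proves (b).

**Part (c).** Let $Y=rV$ have law $F$ and satisfy (2). Reweight the law of $(r,V)$ by the density $r^2$, and let $(r_i,V_i)$, $i\ge1$, be independent draws from the resulting probability law. Then $r_i>0$, and the conditional law of $V_i$ given $r_i$ is unchanged. Let $h(\cdot\mid r)$ be a jointly measurable density of $P_{V|r}$ with respect to $\gamma$.

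By the strong law of large numbers, almost surely,

$$\frac1n\sum_{i\le n}V_i^2\to1,\qquad \lim_n\frac1n\sum_{i\le n}\log h(V_i\mid r_i)\le R,\qquad \frac1n\sum_{i\le n}\frac{\psi(r_iV_i)}{r_i^2}\to E[\psi(Y);\,r>0]. \tag{A.2}$$

We use the last limit for $\psi=1$, for $\psi(x)=|x|$, and for a countable convergence-determining family of bounded continuous functions. By Fubini's theorem, we may fix the sequence $(r_i)$ so that (A.2) holds almost surely in the independent variables $V_i\sim P_{V|r_i}$.

Put $c_n=\max\{1,\,n^{-1}\sum_{i\le n}r_i^{-2}\}$, so that $c_n\to1$. Let $Z_n$ equal $\sqrt n\,r_ie_i$ with probability $1/(c_nnr_i^2)$ for each $i\le n$, and $0$ otherwise. Then $E[Z_nZ_n^\top]$ is $1/c_n$ times the identity. Hence the identity minus the covariance of $Z_n$ is a positive semidefinite matrix $S_n$.

Let $\Xi_n$ be independent of $Z_n$. Let it be centered normal with covariance $nS_n$ with probability $1/n$, and $0$ otherwise. Then

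$$X_n=Z_n-E[Z_n]+\Xi_n\in\mathcal D_n,$$

and $E|\langle\theta,\Xi_n\rangle|\le n^{-1/2}$ for every unit vector $\theta$.

Let $\mathbf V=(V_1,\dots,V_n)$, and consider the portfolio $\theta=\mathbf V/|\mathbf V|$. The variable $\langle\theta,Z_n\rangle$ takes the value $(\sqrt n/|\mathbf V|)\,r_iV_i$ with probability $1/(c_nnr_i^2)$, and is $0$ otherwise. Recall that $Y=0$ on $\{r=0\}$. By (A.2), the law of $\langle\theta,Z_n\rangle$ almost surely converges weakly to $F$, together with its first absolute moment. It therefore converges in $W_1$, and its mean tends to $0$. Thus $W_1(F_\theta,F)\to0$ almost surely.

For large $n$, the set

$$H_n=\Big\{x\in\mathbb R^n\setminus\{0\}:\ W_1(F_{x/|x|},F)<\varepsilon,\ \ \prod_{i\le n}h(x_i\mid r_i)\le e^{n(R+\varepsilon/2)}\Big\}$$

therefore contains $\mathbf V$ with probability at least $1/2$. The product is the density of $\mathbf V$ with respect to $\gamma_n$, so $\gamma_n(H_n)\ge\frac12e^{-n(R+\varepsilon/2)}$. The direction of a $\gamma_n$-distributed vector has law $\sigma_n$, and (c) follows. ∎

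### A.3 Proof of Corollary 3.2

Let $B=\{\theta: Ef(Y_\theta)>w_f(R)+\sqrt{2/n}\}$. If $\sigma_n(B)>e^{-nR}$, then Theorem 3.1(a) with $\nu=\sigma_n(\cdot\mid B)$ gives a contradiction. This proves the upper bound on $q_n$.

Now take $R'<R$, $Y\in\mathcal A(R')$ and $0<\varepsilon<R-R'$. By Theorem 3.1(c), $q_n\ge Ef(Y)-\varepsilon$ for large $n$. Hence $\liminf q_n\ge w_f(R')$.

Mixing two pairs $(r,V)$ preserves the three equalities in (2). By convexity of relative entropy, the entropy term of the mixture is at most the corresponding average. So $w_f$ is concave on $[0,\infty)$. It is also finite, and hence continuous at $R>0$. Letting $R'\uparrow R$ completes the proof. ∎

### A.4 Proof of Theorem 4.1

The following lemma shows that the symmetric configuration is extremal. Its last step is a monotone mean residual life argument, as in Lemma 4.2 of [14].

**Lemma A.2** *Let $a>0$ and $s=\lambda(a)/a$. For all real $x_1,x_2$,*

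$$\int\max_{i=1,2}\exp\Big(x_it-\frac{(1+s)x_i^2}2\Big)\,d\gamma(t)\le2e^{-a\lambda(a)/2}\Phi(a).$$

*Proof.* The integral equals $\int\max_ie^{-sx_i^2/2}\phi(t-x_i)\,dt$. Suppose that $x_1\ge x_2$. Then the maximum is attained by $i=1$ to the right of some point $b$, and by $i=2$ to its left. With $x=x_1$ and $y=-x_2$, the integral is

$$M(x,y,b)=e^{-sx^2/2}\Phi(x-b)+e^{-sy^2/2}\Phi(y+b).$$

We have $M(x,x,0)>1$ for small $x>0$. As $(x,y,b)$ tends to infinity, the smaller of the two terms tends to $0$, and the other is at most $1$. So $M$ attains its maximum at a stationary point.

Write $u=x-b$ and $w=y+b$. The stationarity conditions are

$$sx=\lambda(u),\qquad sy=\lambda(w),\qquad sx^2+u^2=sy^2+w^2.$$

The first two give $u+w=x+y>0$. The third reads $s(x-y)(x+y)=(w-u)(w+u)$, and so $s(x-y)=w-u$. Therefore

$$u+\lambda(u)=w+\lambda(w).$$

The quantity $u+\lambda(u)$ is the mean of a $N(u,1)$ variable conditioned to be positive. It is strictly increasing in $u$, because its derivative is the variance of that variable.

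Hence $u=w$, $x=y$ and $b=0$. Then $\lambda(x)/x=s$, and $x=a$ because $\lambda(x)/x$ is strictly decreasing on $(0,\infty)$. The maximum is $2e^{-sa^2/2}\Phi(a)$, as claimed. ∎

**Step 1: the upper bound.** Let $Y=rV$ satisfy (2), and fix $z$. Put $g=g_Y(z)$ and $d=E|Y-z|$. For every real $x$,

$$\max_{k\in\{z-d,\,z+d\}}\Big(kx-\frac{k^2}2\Big)=zx-\frac{z^2+d^2}2+d|x-z|.$$

Taking expectations gives

$$E\max_{k\in\{z-d,\,z+d\}}\Big(kY-\frac{k^2}2\Big)=\frac{d^2-z^2}2=\frac g2. \tag{A.3}$$

Fix $a>0$ and $\tau>0$, and put $s=\lambda(a)/a$. For $r>0$, let

$$x_{1,2}=\frac{\tau(z\pm d)}{(1+s)r},\qquad \psi_r(t)=\max_{i=1,2}\Big(x_it-\frac{(1+s)x_i^2}2\Big).$$

Then

$$r^2\psi_r(\tau V)=\frac{\tau^2}{1+s}\max_{k\in\{z-d,\,z+d\}}\Big(kY-\frac{k^2}2\Big).$$

On $\{r=0\}$ we have $Y=0$, and the right side is nonpositive. So (A.3) gives

$$\frac{\tau^2g}{2(1+s)}\le E\big[r^2\psi_r(\tau V);\,r>0\big]. \tag{A.4}$$

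For any law $P$, the Gibbs variational inequality states that $\int\psi\,dP\le\mathrm{KL}(P\|\gamma)+\log\int e^\psi d\gamma$. Also, scaling gives

$$\mathrm{KL}(P_{\tau V|r}\|\gamma)=\mathrm{KL}(P_{V|r}\|\gamma)+\frac{\tau^2-1}2E[V^2\mid r]-\log\tau.$$

Apply these facts conditionally on $r$, together with Lemma A.2. Then multiply by $r^2$ and take expectations. Using (2) and (A.4), we obtain

$$\frac{\tau^2g}{2(1+s)}\le R+\frac{\tau^2-1}2-\log\tau-\frac{a\lambda(a)}2+\log\big(2\Phi(a)\big).$$

Since $g\le1$, we may choose $\tau^2=(1-g/(1+s))^{-1}$. Because $1/(1+s)=a/(a+\lambda(a))$, the inequality becomes $\Psi(g,a)\le R$. The expression for $\Psi(1,a)$ tends to infinity with $a$, so $g<1$. Also $\Psi(g,0)=0$. We have shown that

$$I(g_Y(z))\le R\qquad\text{for all }Y\in\mathcal A(R)\text{ and all }z. \tag{A.5}$$

**Step 2: properties of $I$.** Each function $\Psi(\cdot,a)$ is convex and nondecreasing, so the same holds for $I$. It is finite on $[0,1)$ because $a\lambda(a)$ is bounded, and nonnegative because $\Psi(\kappa,0)=0$.

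The normal law lies in $\mathcal A(0)$ and has $g(0)=2/\pi$. So (A.5) gives $I(2/\pi)=0$. For $\kappa>2/\pi=\lambda(0)^2$,

$$\frac{\partial\Psi}{\partial a}(\kappa,0)=\frac{\kappa-\lambda(0)^2}{2\lambda(0)}>0,$$

and hence $I(\kappa)>0$. Letting $a\to\infty$ gives $I(\kappa)\ge-\frac12\log(1-\kappa)-\log2$, which diverges as $\kappa\to1$.

By convexity, $I$ is a continuous increasing bijection from $[2/\pi,1)$ onto $[0,\infty)$. Thus (A.5) says that $\kappa(Y)\le K(R)$ on $\mathcal A(R)$.

**Step 3: attainment.** Let $T$ have density $\phi(|x|-a)/(2\Phi(a))$, and write $\lambda=\lambda(a)$. The moments of a truncated normal give

$$E|T|=a+\lambda,\qquad E[T^2]=1+a^2+a\lambda,\qquad E[(|T|-a)^2]=1-a\lambda.$$

Hence $g_{Y_a}(0)=\kappa_a$. The differential entropy of $T$ is $\log(2\sqrt{2\pi}\,\Phi(a))+(1-a\lambda)/2$. It follows that $\mathrm{KL}(Y_a\|\gamma)$ equals the right side of (4), which in turn equals $\Psi(\kappa_a,a)$.

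Taking $r=1$ shows that $Y_a\in\mathcal A(\Psi(\kappa_a,a))$. By (A.5),

$$I(\kappa_a)\le\Psi(\kappa_a,a)\le I(\kappa_a),$$

which proves (4). Finally, $\kappa_a$ is continuous in $a$, equals $2/\pi$ at $a=0$, and tends to $1$. So some $a$ has $\kappa_a=K(R)$, and this $Y_a$ attains the maximum. ∎

### A.5 Proof of Theorem 4.2

**Part (a).** Let $\bar Y=\langle\theta,X\rangle$ with $\theta\sim\nu$ independent of $X$, so that $L_{\bar Y}=\int L_\theta\,d\nu$. By Theorem 3.1(a), $Y=(\chi/\sqrt n)\bar Y$ lies in $\mathcal A(R)$. Jensen's inequality in $\chi$ gives

$$E\big|Y-\sqrt{m_n}\,z\big|\ge\sqrt{m_n}\,E|\bar Y-z|.$$

By (1) and Theorem 4.1,

$$m_n\,g_{\bar Y}(z)\le g_Y(\sqrt{m_n}\,z)\le K(R). \tag{A.6}$$

This is (a).

**Part (b).** Let $B$ be the set in question, and assume that $\sigma_n(B)>0$. Take $\nu=\sigma_n(\cdot\mid B)$ and $R=n^{-1}\log(1/\sigma_n(B))$. Averaging over $B$ gives $L_{\bar Y}(z)\ge L^\kappa(z)$, that is, $g_{\bar Y}(z)\ge\kappa$. By (A.6), $m_n\kappa\le K(R)$. Hence $I(m_n\kappa)\le R$, which is (b).

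**Part (c).** We average (b) over $z$ with respect to the measure $\omega(dz)=dz/(1+|z|)$. Scarf's bound gives

$$L_\theta(z)\le L^1(z)\le\frac1{2(1+z)}\qquad(z\ge0). \tag{A.7}$$

*A failure persists on an interval.* Suppose that $g_\theta(z)>\kappa$ for some $z\ge0$, and let $z-(1+z)/(2n)\le z'\le z$. The function $L_\theta$ is nonincreasing, and $\tilde L_\theta$ is nonnegative and 1-Lipschitz. By (A.7),

$$g_\theta(z')\ge4L_\theta(z)\big(\tilde L_\theta(z)-(z-z')\big)\ge\kappa-1/n.$$

On this interval $1+|z'|\le\frac32(1+z)$, so the interval has $\omega$-measure at least $1/(3n)$. The case $z\le0$ follows by reflection.

*Only a limited range of stock levels matters.* Let $\mathcal Z$ be the set of $z$ such that $g_\theta(z)\ge1/2$ for some $\theta$. Take such a pair with $z\ge1$. By (A.7), $\tilde L_\theta(z)\le5z/4$, and so $L_\theta(z)\ge1/(10z)$.

Put $J=20\sqrt n$. Since $|Y_\theta|\le|X|$, there is no loss on the event $|X|\le z$. On the event $z<|X|\le Jz$, use $(Y_\theta-z)^+\le|X|^2/(4z)$. On the event $|X|>Jz$, use the Cauchy–Schwarz inequality and $P(|X|>Jz)\le n/(Jz)^2$. This gives

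$$\frac1{10z}\le\frac{E[|X|^2;\ z<|X|\le Jz]}{4z}+\frac1{20z}.$$

Thus $E[|X|^2;\ z<|X|\le Jz]\ge1/5$ for every $z\ge1$ in $\mathcal Z$. On the other hand,

$$\int_1^\infty E[|X|^2;\ z<|X|\le Jz]\,\frac{dz}z\le n\log J.$$

Hence $\omega(\mathcal Z\cap[1,\infty))\le5n\log J$, and the same bound holds on $(-\infty,-1]$. Altogether,

$$\omega(\mathcal Z)\le2\log2+10n\log J\le6n\log(400n).$$

Since $\kappa-1/n>1/2$, Fubini's theorem and (b) now give

$$\frac1{3n}\,\sigma_n\{\kappa(Y_\theta)>\kappa\}\le\int_{\mathcal Z}\sigma_n\{g_\theta(z)\ge\kappa-1/n\}\,\omega(dz)\le6n\log(400n)\,e^{-nI(m_n(\kappa-1/n))}.$$

Finally $m_n(\kappa-1/n)\ge\kappa-2/n$, which proves (c).

**Part (d).** For $X^\circ$ we have $g_\theta(0)=\|\theta\|_1^2/n$. The large deviations of this particular statistic are of the type studied in [3, 10]. We include the short argument.

The upper bound follows from (b), $m_n\to1$ and the continuity of $I$.

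For the lower bound, choose $a$ with $\kappa_a>\kappa$, and let $\mathbf V$ consist of $n$ independent copies of $Y_a$. By the law of large numbers and (4), two events have probability tending to one:

- $\|\mathbf V\|_1^2/(n|\mathbf V|^2)>\kappa$;
- the density of $\mathbf V$ with respect to $\gamma_n$, evaluated at $\mathbf V$, is at most $e^{n(I(\kappa_a)+\varepsilon)}$, for any fixed $\varepsilon>0$.

The change of measure used in Appendix A.2 gives, for large $n$,

$$\sigma_n\{g_\theta(0)>\kappa\}\ge\tfrac12e^{-n(I(\kappa_a)+\varepsilon)}.$$

Let $\varepsilon\downarrow0$ and $\kappa_a\downarrow\kappa$ to obtain (d). The last assertion of the theorem follows from (c) and (d). ∎

### A.6 Proofs of the Newsvendor Bounds

**Proof of Corollary 5.1.** Put $f(t)=(t-z_\kappa)^+-(-z_\kappa)^+$, which is 1-Lipschitz with $f(0)=0$. Define

$$\Delta(x)=\frac1N\sum_jf(\langle\theta_j,x\rangle)-\int f(\langle\theta,x\rangle)\,d\nu,\qquad M_k=\sup_{|x|\le2^k\sqrt n}\Delta(x)\ge0.$$

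Let $\epsilon_j$ be independent random signs. The symmetrization and contraction inequalities [12] give

$$E[M_k]\le\frac2N\,E\sup_{|x|\le2^k\sqrt n}\ \sum_j\epsilon_j\langle\theta_j,x\rangle\le2^{k+1}\sqrt{n/N}.$$

By considering the dyadic shell that contains $x$, we have

$$\Delta(x)\le M_0+\frac{|x|^2}n\sum_{k\ge1}4^{1-k}M_k.$$

Every $X\in\mathcal D_n$ has $E|X|^2=n$. Therefore

$$\sup_{X\in\mathcal D_n}E_X[\Delta(X)]\le M_0+\sum_{k\ge1}4^{1-k}M_k,$$

and the right side has expectation at most $(2+8)\sqrt{n/N}$.

By Theorem 4.2(a) and Scarf's bound, $\int L_\theta(z_\kappa)\,d\nu\le L^\kappa(z_\kappa)$ for every $X\in\mathcal D_n$. The result follows from (5). ∎

**Proof of Corollary 5.2.** Fix $y$. If $A^\top y=0$, the inequality holds with equality. Conditionally on $A^\top y\ne0$, invariance implies that $\theta=A^\top y/|A^\top y|$ has law $\sigma_n$. The inequality holds for all $Q$ exactly when $\kappa(Y_\theta)\le\kappa$. Apply Theorem 4.2(c) and take a union bound over the $2^m$ selections. ∎
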